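\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\newcommand{\Rrep}{R^{\mathrm{rep}}_{\nu}}

\title{Pricing Private Data Against Non-Linear Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
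A market for private data sells noisy answers to linear queries and charges more for a smaller variance. Its prices should not let a buyer assemble an expensive answer from cheap ones. Li, Li, Miklau and Suciu proved that the price $f^2(\bq)/v$, for a query $\bq$ with variance $v$, has this property exactly when $f$ is a semi-norm. Their theorem assumes that the buyer combines answers linearly. Without that assumption it fails, even for the Laplace mechanism.

We remove the assumption for all log-concave noise, a class that includes Laplace, Gaussian, uniform and exponential noise. For a non-zero semi-norm $f$, the price $g(f(\bq)/\sqrt v)$ is arbitrage-free against every estimator, under every such noise, if and only if $g$ is non-decreasing and subadditive. The proof rests on a sharp inequality: the reciprocal standard deviation of a derived answer is at most the sum of those of the purchased answers. The inequality extends to adaptive buyers.

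We then consider price functions of arbitrary form. For each log-concave noise, any non-adaptive attack can be replaced by one that repeats individual queries and combines the resulting estimates linearly. The cost grows by at most an absolute constant factor, independent of the noise, the database size and the number of queries. This determines the arbitrage ratio of every linearly arbitrage-free price function up to that constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

People who contribute personal data to a market expect to be paid for what others learn from it. In the framework of Li, Li, Miklau and Suciu~\cite{LLMS}, an analyst names a linear query $\bq$ and a variance $v$, and receives the true answer plus noise of that variance. He pays a price $\pi(\bq,v)$, out of which the data owners are compensated. The arrangement works only if there is no \emph{arbitrage}, that is, no cheaper way of obtaining the same accuracy from other queries.

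The main theorem of~\cite{LLMS} states that $\pi(\bq,v)=f^2(\bq)/v$ is arbitrage-free if and only if $f$ is a semi-norm. It is proved for buyers who take linear combinations of their answers. The authors point out that non-linear estimators can do better when the noise is not Gaussian, and they leave such estimators outside their analysis. Later characterizations of variance-based prices allow more powerful buyers, but they assume Gaussian noise~\cite{CKK,Wu}, for which linear estimators are already optimal.

A seller cannot restrict what a buyer computes, and Gaussian noise does not provide the pure differential privacy on which the payments in~\cite{LLMS} are based. In this paper we allow any estimator and any log-concave noise. We study three relationships.

\medskip

{\bf Noise and Arbitrage.} Under Laplace noise, the median of three answers has a smaller variance than their mean. This alone defeats every non-zero price $f^2(\bq)/v$. Classical estimation theory shows that the largest factor a buyer can save against such a price is the Fisher information of the standardized noise (Proposition~\ref{prop:fisher}). The factor is $1$ only for Gaussian noise, is $2$ for Laplace noise, and is infinite for uniform noise.

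{\bf Price and Standard Deviation.} Our first main result identifies the semi-norm prices that remain safe. If a buyer derives an answer to $(\bq,v)$ from answers to $(\bq_1,v_1),\ldots,(\bq_m,v_m)$ with log-concave noise, then every semi-norm $f$ satisfies
\begin{equation}\label{eq:main}
\frac{f(\bq)}{\sqrt v}\le\sum_{i=1}^m\frac{f(\bq_i)}{\sqrt{v_i}}.
\end{equation}
Equality can hold for every $m$ and all $v_1,\ldots,v_m$. It follows that $g(f(\bq)/\sqrt v)$ is arbitrage-free under all log-concave noise exactly when $g$ is non-decreasing and subadditive (Theorem~\ref{thm:exact}). For left-continuous $g$, the guarantee also covers buyers who choose each query after seeing the earlier answers. In particular, the micro-payments constructed in~\cite{LLMS} are safe against all estimators, although the prices in its main theorem are not.

{\bf Arbitrage and Repetition.} Many price functions do not come from a semi-norm, and a non-linear attack on them may involve many different queries at once. Our second main result shows that, up to an absolute constant factor in cost, non-linear estimation is needed only among repeated answers to one query (Theorem~\ref{thm:general}). So a seller who has excluded linear arbitrage needs to check only one more condition, which concerns the price of each query as a function of its variance.

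\medskip

Section~\ref{sec:basic} describes the market. Section~\ref{sec:pricing} proves~\eqref{eq:main} and the exact characterization, and Section~\ref{sec:general} treats arbitrary price functions. Section~\ref{sec:discussion} examines the assumptions. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:conclusions}, and the appendix proves two lemmas.

\section{Basic Concepts}\label{sec:basic}

We use the market of~\cite{LLMS}, with the distribution of the noise made explicit.

\medskip

{\bf The Market Maker.} The market maker holds a database $\bx\in\R^n$ and announces a \emph{noise law} $\nu$, a distribution on $\R$ with mean $0$ and variance $1$. A \emph{query} is a pair $\bQ=(\bq,v)$ with $\bq\in\R^n$ and $0<v<\infty$. Its answer is
\[
Y=\bq\cdot\bx+\sqrt v\,Z,
\]
where $Z\sim\nu$ is drawn independently for each purchase. A \emph{price function} assigns a number $\pi(\bQ)\in[0,\infty)$ to each query. For a finite multi-set $\bS$ of queries, $\pi(\bS)$ is the sum of their prices.

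{\bf The Noise.} A law is \emph{log-concave} if it has a density whose logarithm is concave, with the value $-\infty$ allowed. Examples are the Laplace, Gaussian, logistic and uniform laws and their truncations to intervals. We do not assume symmetry. \emph{Exponential noise} means $Z=E-1$, where $E$ is exponential with mean $1$. Products of log-concave functions are log-concave, and so are convolutions and tail functions of log-concave densities~\cite{Prekopa}.

{\bf The Buyer.} The buyer knows $\nu$ and may apply any Borel function to his answers. An \emph{adaptive} buyer may also toss coins, choose each query as a Borel function of the coins and the earlier answers, and decide in the same way when to stop. He must stop with probability one on every database.

\begin{example}\label{ex:median}
Suppose that a query $\bq$ is sold for $720/v$ dollars, so that variance $72$ costs \$10. Let the noise be Laplace. The median of three independent variables with density $e^{-|t|}/2$, and thus variance $2$, has density $\frac32e^{-2|t|}-\frac34e^{-3|t|}$ and variance $23/36$. A buyer who spends \$30 on three answers and takes their median therefore has an unbiased answer of variance $23$. Its list price is \$31.30.

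With uniform noise the saving is larger. The midpoint of the smallest and the largest of $k$ answers of variance $v$ is unbiased, with variance $6v/((k+1)(k+2))$. Ten answers cost \$100 and yield an answer listed at \$220.
\end{example}

\section{Pricing Queries}\label{sec:pricing}

This section defines arbitrage for an unrestricted buyer, bounds the accuracy he can reach, and characterizes the safe prices built from a semi-norm.

\subsection{Determinacy}

Let $\bS=\{(\bq_1,v_1),\ldots,(\bq_m,v_m)\}$, with $m\ge0$, and let $\bQ=(\bq,v)$. As in~\cite{LLMS}, $\bS$ \emph{linearly determines} $\bQ$, written $\bS\to\bQ$, if there are reals $c_i$ with $\sum_ic_i\bq_i=\bq$ and $\sum_ic_i^2v_i\le v$.

\begin{definition}[Determinacy under a noise law]
A buyer \emph{answers} $\bQ=(\bq,v)$ if his output $T$ satisfies
\[
\E(T-\bq\cdot\bx)^2\le v\qquad\text{for all }\bx\in\R^n.
\]
We write $\bS\to_\nu\bQ$ if some Borel function of the answers to $\bS$, under the noise law $\nu$, answers $\bQ$.
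\end{definition}

Clearly $\bS\to\bQ$ implies $\bS\to_\nu\bQ$. We allow $T$ to be biased. Every attack that we construct is unbiased, so our results also hold if unbiasedness is required, as it is in~\cite{LLMS}.

The simplest non-linear attack repeats one query. Call $T:\R^k\to\R$ \emph{equivariant} if $T(y_1+a,\ldots,y_k+a)=T(y_1,\ldots,y_k)+a$. Let $V_k$ be the least variance of $T(Z_1,\ldots,Z_k)$ over equivariant $T$, where the $Z_i\sim\nu$ are independent. The minimum is attained by the Pitman estimator, which is unbiased~\cite{PortStone}. Hence
\begin{equation}\label{eq:repeat}
\{\,k\text{ copies of }(\bq,v)\,\}\to_\nu(\bq,V_kv).
\end{equation}

\subsection{Arbitrage-free Price Functions: Definition}

\begin{definition}[Arbitrage ratio]
The \emph{arbitrage ratio} $R_\nu(\pi)$ is the least $C\ge1$ such that $\bS\to_\nu\bQ$ implies $\pi(\bQ)\le C\pi(\bS)$. It is $\infty$ if there is no such $C$. We call $\pi$ \emph{arbitrage-free under $\nu$} if $R_\nu(\pi)=1$. Replacing $\to_\nu$ by $\to$ defines $\Rlin(\pi)$ and the \emph{linearly arbitrage-free} price functions.
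\end{definition}

A \emph{semi-norm} is a subadditive function $f:\R^n\to[0,\infty)$ with $f(c\bq)=|c|f(\bq)$ for all real $c$. By the Hahn--Banach theorem, for each $\bq$ there is a $\bz\in\R^n$ such that
\begin{equation}\label{eq:hb}
\bq\cdot\bz=f(\bq),\qquad |\bq'\cdot\bz|\le f(\bq')\quad\text{for all }\bq'.
\end{equation}

We first compute the ratio for the prices of~\cite{LLMS}. Let $J=\int\phi'^2/\phi$ be the Fisher information of $\nu$ if its density $\phi$ is absolutely continuous on $\R$, and let $J=\infty$ otherwise. Since $\nu$ has variance $1$, we have $J\ge1$, with equality only for the Gaussian law. The Laplace law has $J=2$. The following is a direct consequence of two classical results.

\begin{proposition}\label{prop:fisher}
Let $\nu$ be log-concave, let $f$ be a non-zero semi-norm, and let $\pi(\bq,v)=f^2(\bq)/v$. Then $R_\nu(\pi)=J$.
\end{proposition}

\begin{proof}
Port and Stone~\cite{PortStone} proved that $kV_k\to1/J$ for every law of finite variance. By~\eqref{eq:repeat}, $R_\nu(\pi)\ge1/(kV_k)$ for every $k$, so $R_\nu(\pi)\ge J$.

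Now let $J<\infty$ and $\bS\to_\nu(\bq,v)$. Take $\bz$ as in~\eqref{eq:hb} and let $\bx=\theta\bz$, with $\theta\sim N(0,\sigma^2)$. By the van Trees inequality~\cite{GillLevit}, every estimator of $\theta$ has mean squared error at least $(\sigma^{-2}+J\sum_i(\bq_i\cdot\bz)^2/v_i)^{-1}$. Letting $\sigma\to\infty$ gives $f^2(\bq)/v\le J\sum_if^2(\bq_i)/v_i$.
\end{proof}

\subsection{The Accuracy of Derived Answers}

For non-Gaussian noise, the Fisher information bound loses a factor $J>1$ already on a single purchase. To exclude arbitrage we need a bound that loses nothing there. For a real random variable $X$ with an independent copy $X'$, define
\[
D_X(t)=\Pr(|X-X'|>t),\qquad t\ge0.
\]
We also write $D_h$ when $X$ has density $h$. This function is non-increasing, and
\begin{equation}\label{eq:var}
\Var(X)=\tfrac12\E(X-X')^2=\int_0^\infty tD_X(t)\,dt.
\end{equation}
The first lemma limits how much one noisy observation can shrink it.

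\begin{lemma}\label{lem:product}
Let $X$ and $N$ be independent and log-concave, and let $Y=X+N$. Write $D_{X|Y}$ for the function $D$ of the conditional law of $X$ given $Y$. Then, for all $t\ge0$,
\[
\E\,D_{X|Y}(t)\ge D_X(t)\,D_N(t).
\]
\end{lemma}

\begin{proof}
Fix $t$. For non-negative integrable functions $h$ and $k$, put
\[
O(h,k)=\iint\min\{h(a+t)k(b),\;h(a)k(b+t)\}\,da\,db.
\]
Suppose that $h$ and $k$ are probability densities, with distribution functions $H$ and $K$. Bound the minimum by its first term where $H(a)>K(b)$, and by its second term elsewhere. Since $K(b)$ is uniform on $(0,1)$ under $k$, and $H(a)$ is uniform under $h$, we obtain
\begin{equation}\label{eq:Oupper}
O(h,k)\le\int h(a+t)H(a)\,da+\int k(b+t)K(b)\,db=\tfrac12D_h(t)+\tfrac12D_k(t).
\end{equation}
If $h$ is a log-concave density and $a\ge b$, then $h(a+t)h(b)\le h(a)h(b+t)$. In that case,
\begin{equation}\label{eq:Oequal}
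O(h,h)=2\iint_{a>b}h(a+t)h(b)\,da\,db=D_h(t).
\end{equation}

Let $\phi_X,\phi_N,\phi_Y$ be the densities of $X,N,Y$, and let $h_y(a)=\phi_X(a)\phi_N(y-a)$. Then $h_y$ is $\phi_Y(y)$ times the conditional density of $X$ given $Y=y$. As $O$ is homogeneous in each argument, \eqref{eq:Oupper} gives
\[
\iint O(h_y,h_{y'})\,dy\,dy'\le\E\,D_{X|Y}(t).
\]
On the other hand, a minimum of products of non-negative numbers is at least the product of the minima. So the integrand of $O(h_y,h_{y'})$ is at least
\[
\min\{\phi_X(a+t)\phi_X(b),\,\phi_X(a)\phi_X(b+t)\}\cdot
\min\{\phi_N(\alpha)\phi_N(\beta+t),\,\phi_N(\alpha+t)\phi_N(\beta)\},
\]
where $\alpha=y-a-t$ and $\beta=y'-b-t$. Integrate first over $y,y'$ and then over $a,b$. By~\eqref{eq:Oequal}, the result is $D_X(t)D_N(t)$.
\end{proof}

The second lemma compares the noise with exponential noise of the same variance, for which $D_N(t)=e^{-\lambda t}$.

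\begin{lemma}\label{lem:crossing}
Let $N$ be log-concave with variance $\lambda^{-2}$, where $\lambda>0$, and let $w:[0,\infty)\to[0,1]$ be non-increasing. Then
\[
\int_0^\infty t\,w(t)D_N(t)\,dt\ge\int_0^\infty t\,w(t)e^{-\lambda t}\,dt.
\]
\end{lemma}

\begin{proof}
The function $D_N(t)=2\Pr(N-N'>t)$ is log-concave and $D_N(0)=1$. Thus $\log D_N(t)+\lambda t$ is concave and vanishes at $0$. So there is a $t_0\in[0,\infty]$ such that $D_N(t)-e^{-\lambda t}$ is non-negative for $t<t_0$ and non-positive for $t>t_0$. By~\eqref{eq:var}, $\int_0^\infty t(D_N(t)-e^{-\lambda t})\,dt=0$. If $t_0=\infty$, the two functions coincide. Otherwise, integrate the inequality $t\,(w(t)-w(t_0))(D_N(t)-e^{-\lambda t})\ge0$.
\end{proof}

\begin{proposition}\label{prop:accuracy}
Let the noise be log-concave, let $f$ be a semi-norm, and let $0\le L<\infty$. Suppose that an adaptive buyer answers $(\bq,v)$, and that on every database his purchases satisfy $\sum_if(\bq_i)/\sqrt{v_i}\le L$ with probability one. Then $f(\bq)/\sqrt v\le L$. In particular, $\bS\to_\nu(\bq,v)$ implies~\eqref{eq:main}.
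\end{proposition}

\begin{proof}
Take $\bz$ as in~\eqref{eq:hb} and run the buyer on $\bx=\theta\bz$, with $\theta\sim N(0,\sigma^2)$. After he stops, pad his purchases with zero queries. Let $\mathcal F_i$ be generated by his coins and the first $i$ answers. Put
\[
\lambda_i=|\bq_i\cdot\bz|/\sqrt{v_i},\qquad L_i=L-\lambda_1-\cdots-\lambda_i,\qquad L_0=L.
\]
For $i\ge1$ both quantities are $\mathcal F_{i-1}$-measurable, and $L_i\ge0$ almost surely. The conditional density of $\theta$ given $\mathcal F_i$ is proportional to the prior density times $i$ log-concave likelihoods, so it is log-concave. Let $D_i$ be its function $D$, and define
\[
\Psi_i=\int_0^\infty tD_i(t)e^{-L_it}\,dt.
\]

We claim that $\E(\Psi_i\mid\mathcal F_{i-1})\ge\Psi_{i-1}$. Condition on $\mathcal F_{i-1}$. If $\lambda_i=0$, the $i$th answer is independent of $\theta$, and $\Psi_i=\Psi_{i-1}$. Otherwise, dividing the answer by $\bq_i\cdot\bz$ gives $\theta+N$, where $N$ is log-concave, is independent of $\theta$, and has variance $\lambda_i^{-2}$. Apply Lemma~\ref{lem:product}, and then Lemma~\ref{lem:crossing} with $w(t)=D_{i-1}(t)e^{-L_it}$:
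\[
\E(\Psi_i\mid\mathcal F_{i-1})\ge\int_0^\infty tD_{i-1}(t)D_N(t)e^{-L_it}\,dt
\ge\int_0^\infty tD_{i-1}(t)e^{-(L_i+\lambda_i)t}\,dt=\Psi_{i-1}.
\]

By~\eqref{eq:var}, the claim, and Lemma~\ref{lem:crossing} applied to the prior,
\[
\E\,\Var(\theta\mid\mathcal F_i)\ge\E\Psi_i\ge\Psi_0\ge(L+1/\sigma)^{-2}.
\]
The martingale $\E(\theta\mid\mathcal F_i)$ converges in $L^2$, so the same bound holds given all the answers. The buyer estimates $\bq\cdot\bx=f(\bq)\theta$ with mean squared error at most $v$. Therefore $v\ge f^2(\bq)(L+1/\sigma)^{-2}$. Let $\sigma\to\infty$.
\end{proof}

The proof is unchanged if each purchase uses a different log-concave law.

\subsection{Arbitrage-free Price Functions: Synthesis}

We can now prove the first main result.

\begin{theorem}\label{thm:exact}
Let $f$ be a non-zero semi-norm, let $g:[0,\infty)\to[0,\infty)$ satisfy $g(0)=0$, and let $\pi(\bq,v)=g(f(\bq)/\sqrt v)$. The following are equivalent.
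\begin{enumerate}
\item $\pi$ is arbitrage-free under every log-concave noise law.
\item $\pi$ is arbitrage-free under exponential noise.
\item $g$ is non-decreasing and subadditive.
\end{enumerate}
If these conditions hold and $g$ is left-continuous, then adaptivity does not help either. Under log-concave noise, an adaptive buyer who answers $\bQ$, and who almost surely pays at most $B$ on every database, has $B\ge\pi(\bQ)$.
\end{theorem}

\begin{proof}
$(1\Rightarrow2)$: Exponential noise is log-concave.

$(2\Rightarrow3)$: Fix $\bq$ with $f(\bq)=1$, so that $g(a)=\pi(\bq,a^{-2})$ for $a>0$. An answer to $(\bq,v)$ also answers $(\bq,v')$ for $v'\ge v$, so $g$ is non-decreasing. Let $Y_1$ and $Y_2$ be the answers to $(\bq,a^{-2})$ and $(\bq,b^{-2})$. Then $Y_1+1/a$ and $Y_2+1/b$ exceed $\bq\cdot\bx$ by independent exponential variables of rates $a$ and $b$. The smaller of these two variables is exponential with rate $a+b$. Hence
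\[
\min\{Y_1+1/a,\;Y_2+1/b\}-1/(a+b)
\]
has exactly the distribution of an answer to $(\bq,(a+b)^{-2})$. This gives $g(a+b)\le g(a)+g(b)$.

$(3\Rightarrow1)$: Apply $g$ to~\eqref{eq:main}, and use monotonicity and then subadditivity.

For the last statement, let $L=\sup\{a:g(a)\le B\}$. If $L=\infty$, then $g\le B$ everywhere and we are done. Otherwise $g(L)\le B$, by left-continuity. By subadditivity, the purchases almost surely satisfy $g(\sum_if(\bq_i)/\sqrt{v_i})\le B$, and thus $\sum_if(\bq_i)/\sqrt{v_i}\le L$. Proposition~\ref{prop:accuracy} gives $\pi(\bQ)\le g(L)\le B$.
\end{proof}

Iterating the exponential attack gives equality in~\eqref{eq:main} when $\bq_1=\cdots=\bq_m=\bq$, for any $v_1,\ldots,v_m$. Together with~\eqref{eq:repeat} and Proposition~\ref{prop:accuracy}, it shows that
\begin{equation}\label{eq:Vk}
V_k\ge k^{-2}\quad\text{for every log-concave law, with equality for exponential noise.}
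\end{equation}

\begin{corollary}\label{cor:synthesis}
\begin{enumerate}
\item Let $f$ be a non-zero semi-norm and let $p>0$. The price $(f(\bq)/\sqrt v)^p$ is arbitrage-free under every log-concave law if and only if $p\le1$. For $p>1$ its ratio is infinite under uniform noise.
\item Let $f_1,\ldots,f_k$ be semi-norms, and let $G:[0,\infty)^k\to[0,\infty)$ be non-decreasing and subadditive, with $G(\mathbf 0)=0$. Then $G(f_1(\bq)/\sqrt v,\ldots,f_k(\bq)/\sqrt v)$ is arbitrage-free under every log-concave law.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $a^p$ is subadditive exactly when $p\le1$. Under uniform noise, the attack of Example~\ref{ex:median} saves a factor $((k+1)(k+2)/6)^{p/2}/k$, which is unbounded for $p>1$. For the second part, apply~\eqref{eq:main} to each $f_j$ and then apply $G$.
\end{proof}

\begin{example}
The balanced framework of~\cite{LLMS} uses Laplace noise and pays the owner of item $i$ the amount $W_i(\gamma|q_i|/\sqrt{v/2})$. Here $\gamma$ is a constant, and the contract $W_i$ is non-decreasing and subadditive, with $W_i(0)=0$. By Corollary~\ref{cor:synthesis}, each of these payments is arbitrage-free against all estimators, and so is their sum.
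\end{example}

\section{General Price Functions}\label{sec:general}

The proof of Theorem~\ref{thm:exact} restricts the database to a line, which is possible because a semi-norm is convex. We now drop all assumptions on the form of $\pi$, and we treat each log-concave law $\nu$ separately.

\subsection{Repetition: Definition}

\begin{definition}[Repetition ratio]
$\Rrep(\pi)$ is the least $C\ge1$ such that $\pi(\bq,V_kv)\le Ck\,\pi(\bq,v)$ for all queries $(\bq,v)$ and all integers $k\ge1$. It is $\infty$ if there is no such $C$.
\end{definition}

This ratio measures only the attacks~\eqref{eq:repeat}. Together with linear combinations, these attacks account for all arbitrage up to a constant.

\begin{theorem}\label{thm:general}
There is an absolute constant $C_0$ such that, for every $n$, every log-concave noise law $\nu$ and every price function $\pi$,
\[
\max\{\Rlin(\pi),\Rrep(\pi)\}\le R_\nu(\pi)\le C_0\,\Rlin(\pi)\,\Rrep(\pi).
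\]
In particular, if $\pi$ is linearly arbitrage-free, then $\Rrep(\pi)\le R_\nu(\pi)\le C_0\Rrep(\pi)$.
\end{theorem}

The proof gives $C_0<2.1\cdot10^5$. We have not tried to optimize this value.

\subsection{Repetition: Simulating an Arbitrary Attack}

Let $\phi$ and $F$ be the density and the distribution function of $\nu$, and let $I(u)=\phi(F^{-1}(u))$ for $0<u<1$. The function $I$ is positive. It is also concave, because $I'=(\log\phi)'\circ F^{-1}$ almost everywhere~\cite{Bobkov}. Define
\[
\delta(s)=\frac{s}{4\,\bigl(I(s/2)+I(1-s/2)\bigr)}\quad(0<s\le1),
\qquad
\tau_k=\sum_{j=1}^k\delta(j/k)^{-2}.
\]
The function $I(u)+I(1-u)$ is positive, concave and symmetric about $1/2$. On $(0,1/2]$ it is therefore non-decreasing, and its quotient by $u$ is non-increasing. Hence
\begin{equation}\label{eq:delta}
\delta\text{ is continuous and non-decreasing, and }\delta(s)/s\text{ is non-increasing.}
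\end{equation}

We need two statistical estimates, both proved in the appendix. The first says that an arbitrary buyer does no better than a linear buyer whose answers have random, known standard deviations $\delta(s_i)$. The second bounds the variance that repetition achieves.

\begin{lemma}\label{lem:lower}
Suppose that $\ba_1,\ldots,\ba_m$ span $\R^n$ and that $\{(\ba_1,1),\ldots,(\ba_m,1)\}\to_\nu(\bq,v)$. If $s_1,\ldots,s_m$ are independent and uniform on $(0,1)$, then
\[
\E\,\min\Bigl\{\sum_ic_i^2\delta(s_i)^2:\ \sum_ic_i\ba_i=\bq\Bigr\}\le v.
\]
\end{lemma}

\begin{lemma}\label{lem:upper}
$V_k\le576/\tau_k$ for all $k\ge1$.
\end{lemma}

One could try to repeat query $i$ until its standard deviation falls to $\delta(s_i)$. For uniform noise this takes about $1/s_i$ repetitions, a number with infinite mean. The next lemma uses fewer. It exploits the fact that there is little value in knowing an answer much more accurately than the other queries already predict it. The parameter $w$ will be the standard deviation of that prediction.

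\begin{lemma}\label{lem:allocation}
For $w>0$, let $h(s)=1/(\delta(s)^2+w^2)$. There are positive integers $k_w(s)$, Borel in $(w,s)\in(0,\infty)\times(0,1)$, such that
\[
\int_0^1k_w(s)\,ds\le10,
\qquad
\int_0^1\frac{h(s)^2}{\tau_{k_w(s)}}\,ds\le36\int_0^1h(s)^2\delta(s)^2\,ds.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:delta}, $\delta(s)\ge s\,\delta(1)$, and so
\begin{equation}\label{eq:one}
1/\tau_1=\delta(1)^2\le3\int_0^1\delta^2.
\end{equation}
If $w\ge\delta(1)$, take $k_w=1$. Then $1/(2w^2)\le h\le1/w^2$, and~\eqref{eq:one} gives the second inequality with constant $12$.

Now let $w<\delta(1)$. We first show that, for all $a>0$ and all integers $k\ge1$,
\begin{equation}\label{eq:trunc}
k\int_0^1\min\{\delta(s)^{-2},a\}\,ds\le\tau_k+2\sqrt{a\tau_k}.
\end{equation}
The range $s\ge1/k$ contributes at most $\tau_k$, because $\delta$ is non-decreasing. For $s<1/k$, \eqref{eq:delta} gives $\delta(s)^{-2}\le\delta(1/k)^{-2}/(ks)^2\le\tau_k/(ks)^2$. This range thus contributes at most $\int_0^\infty\min\{\tau_k/y^2,a\}\,dy=2\sqrt{a\tau_k}$.

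Define
\[
G(s)=\int_s^1h,\qquad M=G(0),\qquad \mu(s)=\Bigl(\frac{G(s)}{M}\Bigr)^{1/3},\qquad
k_w(s)=\Bigl\lceil\frac{3\mu(s)h(s)}{G(s)}\Bigr\rceil.
\]
Since $G'=-h$, we have $\int_0^1hG^{-2/3}=3M^{1/3}$. It follows that $\int_0^1k_w\le1+9=10$.

Fix $s$ and write $k=k_w(s)$. For $s'\ge s$ we have $h(s')\le\min\{\delta(s')^{-2},h(s)\}$. So~\eqref{eq:trunc}, with $a=h(s)$, gives
\[
3\mu(s)h(s)\le kG(s)\le\tau_k+2\sqrt{h(s)\tau_k}.
\]
As $\mu\le1$, this forces $\tau_k\ge\mu(s)^2h(s)$. Therefore
\[
\int_0^1\frac{h^2}{\tau_{k_w}}\le\int_0^1\frac{h}{\mu^2}=3M.
\]

It remains to prove that $M\le12\int_0^1h^2\delta^2$. Let $s_0=\inf\{s:\delta(s)\ge w\}$. For $s>s_0$ we have $h^2\delta^2\ge h/2$. If $s_0>0$, then $\delta(s_0)=w$, and~\eqref{eq:delta} gives $ws/s_0\le\delta(s)\le w$ for $s<s_0$. Hence
\[
\int_0^{s_0}h^2\delta^2\ge\int_0^{s_0}\frac{(s/s_0)^2}{4w^2}\,ds=\frac{s_0}{12w^2}\ge\frac1{12}\int_0^{s_0}h.
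\]
Adding the two ranges completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The lower bound holds because linear combinations and the attacks~\eqref{eq:repeat} are instances of $\to_\nu$. For the upper bound, assume that $\Rlin(\pi)$ and $\Rrep(\pi)$ are finite, and let $\bS=\{(\bq_i,v_i)\}_{i=1}^m\to_\nu(\bq,v)$. If $\bq=\mathbf0$, the empty set linearly determines $(\bq,v)$, so its price is $0$. We may thus assume $\bq\ne\mathbf0$.

Put $\ba_i=\bq_i/\sqrt{v_i}$. Rescaling the answers shows that $\{(\ba_i,1)\}_i\to_\nu(\bq,v)$. If $\bz$ is orthogonal to every $\ba_i$, the answers have the same law on all multiples of $\bz$, and a bounded error forces $\bq\cdot\bz=0$. Thus $\bq$ lies in the span of the $\ba_i$. By restricting $\bx$ to this span, we may assume that it is all of $\R^n$.

Draw $s_1,\ldots,s_m$ as in Lemma~\ref{lem:lower}, and let $(c_1,\ldots,c_m)$ be the minimizer in that lemma. Explicitly,
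\[
c_i=\frac{\ba_i^{\top}H^{-1}\bq}{\delta(s_i)^2},\qquad H=\sum_j\frac{\ba_j\ba_j^{\top}}{\delta(s_j)^2}.
\]
For each $i$ we define a random positive integer $k_i$ such that
\begin{equation}\label{eq:ki}
\E\,k_i\le10,\qquad\E\bigl(c_i^2/\tau_{k_i}\bigr)\le36\,\E\bigl(c_i^2\delta(s_i)^2\bigr).
\end{equation}
If $\ba_i=\mathbf0$, then $c_i=0$. If the other vectors do not span $\R^n$, then the constraint $\sum_jc_j\ba_j=\bq$ fixes $c_i$. In both cases $c_i$ is a constant, and $k_i=1$ works by~\eqref{eq:one}. Otherwise, the matrix $H_i$ obtained from $H$ by omitting the $i$th term is invertible, and the Sherman--Morrison formula gives
\[
c_i=\frac{\ba_i^{\top}H_i^{-1}\bq}{\delta(s_i)^2+w_i^2},\qquad w_i=\bigl(\ba_i^{\top}H_i^{-1}\ba_i\bigr)^{1/2}>0.
\]
Neither the numerator nor $w_i$ depends on $s_i$. Set $k_i=k_{w_i}(s_i)$. Conditioning on the other $s_j$ and applying Lemma~\ref{lem:allocation} proves~\eqref{eq:ki}.

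Let $K=576\cdot36$, and define
\[
\alpha=\frac{\sum_ic_i^2V_{k_i}}{Kv},\qquad
\beta=\frac{\sum_ik_i\,\pi(\bq_i,v_i)}{10\,\pi(\bS)},
\]
with $\beta=0$ if $\pi(\bS)=0$. By~\eqref{eq:ki} and Lemmas~\ref{lem:lower} and~\ref{lem:upper}, $\E\alpha\le1$ and $\E\beta\le1$. Fix an outcome with $\alpha+\beta\le2$. Then $\alpha\beta\le1$ and $\beta\le2$.

Let $\ell=\lceil K\alpha\rceil$ and take $\ell$ copies of each query $(\bq_i,V_{k_i}v_i)$. Give each copy the coefficient $c_i/(\ell\sqrt{v_i})$. The resulting combination has query vector $\bq$ and variance $\sum_ic_i^2V_{k_i}/\ell\le v$. Therefore
\begin{align*}
\pi(\bq,v)&\le\Rlin(\pi)\,\ell\sum_i\pi(\bq_i,V_{k_i}v_i)
\le\Rlin(\pi)\Rrep(\pi)\,\ell\sum_ik_i\,\pi(\bq_i,v_i)\\
&\le\Rlin(\pi)\Rrep(\pi)\,(K\alpha+1)\cdot10\beta\,\pi(\bS)
\le10(K+2)\,\Rlin(\pi)\Rrep(\pi)\,\pi(\bS).\qedhere
\end{align*}
\end{proof}

\subsection{Prices for All Log-concave Noise}

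For a seller who wants one price list for every log-concave law, the repetition condition becomes explicit.

\begin{corollary}\label{cor:all}
Let $\pi$ be linearly arbitrage-free. Let $\kappa\ge1$ be the least constant such that
\[
\pi(\bq,v/k^2)\le\kappa\,k\,\pi(\bq,v)\qquad\text{for all }(\bq,v)\text{ and all integers }k\ge1,
\]
with $\kappa=\infty$ if there is none. Then $\kappa\le\sup_\nu R_\nu(\pi)\le C_0\kappa$, where $\nu$ ranges over the log-concave noise laws.
\end{corollary}

\begin{proof}
The price is non-increasing in $v$. By~\eqref{eq:Vk}, $\Rrep(\pi)\le\kappa$, with equality for exponential noise. Apply Theorem~\ref{thm:general}.
\end{proof}

This lets us return to the form of the semi-norm theorem, with no convexity assumed of $f$.

\begin{corollary}\label{cor:power}
Let $\pi(\bq,v)=(f(\bq)/\sqrt v)^p$, where $p>0$ and $f:\R^n\to[0,\infty)$ is not identically zero. Let $r=2p/(p+2)$.
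\begin{enumerate}
\item $\pi$ is linearly arbitrage-free if and only if $f(c\bq)=|c|f(\bq)$ for all $c$ and $\bq$, and $f^r$ is subadditive.
\item In that case, $\sup_\nu R_\nu(\pi)$ is at most $C_0$ if $p\le1$, and is infinite if $p>1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $c\ne0$, the queries $(\bq,v)$ and $(c\bq,c^2v)$ linearly determine each other, and the empty set determines the zero query. So homogeneity is necessary. Given homogeneity, $\pi$ is linearly arbitrage-free exactly when $\pi(\sum_i\bq_i,v)\le\sum_i\pi(\bq_i,v_i)$ whenever $\sum_iv_i=v$. H\"older's inequality gives
\[
\sum_if(\bq_i)^r=\sum_i\pi(\bq_i,v_i)^{2/(p+2)}v_i^{p/(p+2)}\le\Bigl(\sum_i\pi(\bq_i,v_i)\Bigr)^{2/(p+2)}v^{p/(p+2)},
\]
and equality is approached as the $v_i$ become proportional to $f(\bq_i)^r$. So the condition is equivalent to $f(\sum_i\bq_i)^r\le\sum_if(\bq_i)^r$. The second part is Corollary~\ref{cor:all} with $\kappa=\sup_kk^{p-1}$.
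\end{proof}

For $p=2$, the first part is the theorem of~\cite{LLMS}. For $p=1$, the corollary covers $(\sum_i|q_i|^{2/3})^{3/2}/\sqrt v$. Comparing this price with the $L_1$ norm and using Theorem~\ref{thm:exact} would bound its ratio only by $\sqrt n$.

\section{Discussion}\label{sec:discussion}

We examine two limitations of the results: the constant in Theorem~\ref{thm:general}, and the assumptions of the model.

\subsection{The Constant Factor}

The constant $C_0$ cannot be $1$. Let $n=1$ and $\pi(q,v)=g(|q|/\sqrt v)$, where $g$ takes the values $0,1,2,3,4$ on the sets
\[
\{0\},\quad(0,1],\quad(1,5/2],\quad(5/2,3],\quad(3,\infty).
\]
Since $\sqrt2\le5/2$ and $\sqrt{1+(5/2)^2}\le3$, we have $g(\sqrt{a^2+b^2})\le g(a)+g(b)$. By the Cauchy--Schwarz inequality, $\pi$ is linearly arbitrage-free. Also $g(ka)\le kg(a)$ for all integers $k\ge1$, so $\Rrep(\pi)=1$ for exponential noise. However, $g(7/2)=4$ and $g(1)+g(5/2)=3$. The attack in the proof of Theorem~\ref{thm:exact} then gives $R_\nu(\pi)\ge4/3$.

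\subsection{The Assumptions}

Some condition on the noise is necessary. Suppose that $Z=\pm1$ with equal probability. The difference between answers to $(\bq,v_1)$ and $(\bq,v_2)$, with $v_1\ne v_2$, reveals both signs, and hence the exact value of $\bq\cdot\bx$. Under this law, an arbitrage-free price that tends to $0$ as $v\to\infty$ is identically zero.

We require a derived answer to be accurate on every database in $\R^n$. A buyer who needs accuracy only on a known bounded set is not covered. Our guarantee for adaptive buyers concerns the most they may pay, and we make no claim about their expected payment. Theorem~\ref{thm:general} concerns non-adaptive purchases, as in~\cite{LLMS}.

\section{Related Work}\label{sec:related}

Arbitrage-free pricing of deterministic queries was formalized by Koutris et al.~\cite{Koutris} and characterized further by Deep and Koutris~\cite{DeepKoutris}. Li, Li, Miklau and Suciu~\cite{LLMS} introduced the model that we use. They proved the semi-norm theorem and showed that non-decreasing subadditive functions preserve linear arbitrage-freeness, a composition argument that we reuse. Citing Knautz~\cite{Knautz}, they also noted that non-linear estimators fall outside their characterization. Zheng, Cao and Yoshikawa~\cite{Zheng} study personalized privacy and a partial form of arbitrage-freeness.

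The closest predecessor of Theorem~\ref{thm:exact} is due to Chen, Koutris and Kumar~\cite{CKK}. For one model sold with Gaussian noise, they show that a price is arbitrage-free exactly when it is monotone and subadditive in $1/v$. Our theorem gives the corresponding condition for the whole log-concave class, where $1/\sqrt v$ replaces $1/v$. Lin and Kifer~\cite{LinKifer} study pricing for general randomized queries. Wu et al.~\cite{Wu} study menus for Bayesian buyers, and recover the deterministic and Gaussian conditions from Blackwell dominance. Dominance asks the buyer to reproduce the entire distribution of an answer. A contract on variance exposes the seller to more attacks, because the buyer needs to match only the error.

In statistics, inequalities for the variance of Pitman estimators are developed by Kagan, Yu, Barron and Madiman~\cite{KYBM}. Averaging shows that the reciprocal variance is superadditive over independent samples. Inequality~\eqref{eq:main} is a bound in the opposite direction, and we do not know of an earlier statement of it. Bounding an error by the overlap of shifted densities goes back to Ziv and Zakai~\cite{ZZ,CZZ}. Lemma~\ref{lem:product} applies that idea to two independent copies, which makes the bound exact for asymmetric noise. The single-crossing comparison in Lemma~\ref{lem:crossing} is a standard device in reliability theory~\cite{BP}.

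The two estimates in the appendix also build on known methods. Lemma~\ref{lem:lower} follows the van Trees argument~\cite{GillLevit}, with a direction that depends on the noise. Its weighted matrix is modeled on the Dikin ellipsoid of interior-point methods~\cite{KN}. Lemma~\ref{lem:upper} uses linear combinations of order statistics~\cite{Lloyd}. For related recent work, see Wang and Gao~\cite{WangGao} on location estimation under symmetric log-concave noise, and Compton and Schramm~\cite{CS} on lower bounds for regression with a Gaussian design. Theorem~\ref{thm:general} differs from these results in comparing the costs of two kinds of purchase, for arbitrary queries and arbitrary prices.

\section{Conclusions}\label{sec:conclusions}

We have extended arbitrage-free pricing of noisy linear queries from linear buyers to arbitrary estimators, for all log-concave noise. A price built from a semi-norm is safe throughout this class exactly when it is non-decreasing and subadditive in the reciprocal standard deviation. For general prices, linear combinations and repetition of single queries account for all non-adaptive arbitrage, up to an absolute constant.

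Two questions remain open. The first is whether Theorem~\ref{thm:general} extends to adaptive buyers. The second is to find the largest $p$ for which $(f(\bq)/\sqrt v)^p$, with $f$ a non-zero semi-norm, is arbitrage-free under Laplace noise alone. Theorem~\ref{thm:exact} and Example~\ref{ex:median} place it between $1$ and $2\log3/\log(72/23)<1.93$.

\appendix

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

We may assume $\bq\ne\mathbf0$.

{\bf A change of variables.} Let $u=u(t)=1/(1+e^{-t})$. A \emph{logistic} variable has density $u(1-u)=e^{-\psi(t)}$, where $\psi'=2u-1$ and $\psi''=2u(1-u)$. If $t$ is logistic, then $u(t)$ is uniform and $\zeta(t)=F^{-1}(u(t))$ has law $\nu$. Put
\[
d(t)=\zeta'(t)=\frac{u(1-u)}{I(u)}.
\]
Concavity gives $I(u)\ge2I(1/2)\min\{u,1-u\}$, so $d$ is bounded. Every tangent line of $I$ is non-negative at $0$ and at $1$, so $-1/(1-u)\le I'(u)/I(u)\le1/u$. The function $\log d$ is locally Lipschitz, and it follows that almost everywhere
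\begin{equation}\label{eq:logd}
(\log d)'=1-2u-u(1-u)\frac{I'(u)}{I(u)}\in[-u,\,1-u].
\end{equation}
The variable $s=2\min\{u,1-u\}$ is uniform on $(0,1)$. Since $u(1-u)\ge s/4$ and $I(u)\le I(s/2)+I(1-s/2)$, we have $d(t)\ge\delta(s)$.

Let $\bt=(t_1,\ldots,t_m)$ have independent logistic coordinates, and write $u_i=u(t_i)$ and $d_i=d(t_i)$. Define
\[
B=\sum_i\frac{\ba_i\ba_i^{\top}}{d_i^2},\qquad
\bb=B^{-1}\bq,\qquad
\eta_i=\frac{\ba_i\cdot\bb}{d_i},\qquad
W=\bq\cdot\bb=\sum_i\eta_i^2.
\]
By weighted least squares, $W=\min\{\sum_ic_i^2d_i^2:\sum_ic_i\ba_i=\bq\}$. As $d(t)\ge\delta(s)$, it suffices to prove $\E W\le v$. Note that $\bb$, $W$ and $\eta$ are bounded, because $d$ is bounded and the $\ba_i$ span $\R^n$.

{\bf The divergence of $\eta$.} Let $\rho_j=(\log d)'(t_j)$ and $P_{ij}=\ba_i^{\top}B^{-1}\ba_j/(d_id_j)$. The matrix $P$ is an orthogonal projection. Writing $\partial_j$ for $\partial/\partial t_j$, we have almost everywhere
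\[
\partial_j\bb=2\rho_j\eta_j\,B^{-1}\ba_j/d_j,\qquad
\partial_j\eta_i=(2P-\mathrm{Id})_{ij}\,\rho_j\eta_j.
\]
The matrix $2P-\mathrm{Id}$ is orthogonal, so $\sum_{i,j}(\partial_j\eta_i)^2=\sum_j\rho_j^2\eta_j^2$. In particular, $\eta$ is Lipschitz.

The adjoint of $\partial_i$ under the law of $\bt$ is $\partial_i^*=\psi'(t_i)-\partial_i$. Let $\Delta=\sum_i\partial_i^*\eta_i$. The commutator $\partial_i\partial_j^*-\partial_j^*\partial_i$ equals $\psi''(t_i)$ if $i=j$, and $0$ otherwise. Two integrations by parts therefore give the standard identity
\[
\E\Delta^2=\E\sum_i\psi''(t_i)\eta_i^2+\E\sum_{i,j}\partial_j\eta_i\,\partial_i\eta_j.
\]
This holds for smooth bounded fields with bounded derivatives. It extends to bounded Lipschitz fields by mollification and dominated convergence. The last sum is at most $\sum_{i,j}(\partial_j\eta_i)^2$. By~\eqref{eq:logd},
\begin{equation}\label{eq:div}
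\E\Delta^2\le\E\sum_i\bigl(2u_i(1-u_i)+\max\{u_i,1-u_i\}^2\bigr)\eta_i^2\le\E W.
\end{equation}

{\bf The error of an estimator.} Let $\bx\sim N(\mathbf0,\sigma^2\mathrm{Id})$ be independent of $\bt$, and let $Y_i=\ba_i\cdot\bx+\zeta(t_i)$ be the answers. First let $T$ be smooth with compact support, and put $e(\bx,\bt)=T(Y)-\bq\cdot\bx$. Since $d_i\eta_i=\ba_i\cdot\bb$, the terms involving $T$ cancel in
\[
\eta\cdot\nabla_{\bt}e-\bb\cdot\nabla_{\bx}e=\bq\cdot\bb=W.
\]
Take expectations and integrate by parts in $\bt$ and in $\bx$. This gives
\[
\E W=\E\bigl(e\cdot(\Delta-\bb\cdot\bx/\sigma^2)\bigr).
\]
Both $\Delta$ and $\bb$ depend only on $\bt$, so $\E(\Delta-\bb\cdot\bx/\sigma^2)^2=\E\Delta^2+\E\|\bb\|^2/\sigma^2$. By the Cauchy--Schwarz inequality and~\eqref{eq:div},
\[
\E(T(Y)-\bq\cdot\bx)^2\ge\frac{(\E W)^2}{\E W+\E\|\bb\|^2/\sigma^2}.
\]
Smooth compactly supported functions are dense in $L^2$ of the law of $Y$, so this bound holds for every $T$ in that space. An estimator that answers $(\bq,v)$ belongs to the space and makes the left side at most $v$. Letting $\sigma\to\infty$ gives $\E W\le v$. \qed

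\section{Proof of Lemma~\ref{lem:upper}}

We keep the notation of Appendix~\ref{app:lower}. The logistic law satisfies the known Poincar\'e inequality $\Var(\xi(t))\le4\,\E\,\xi'(t)^2$ for Lipschitz $\xi$, and we include the short proof. The logistic density is $1/(4\cosh^2(t/2))$. For $t>0$, the Cauchy--Schwarz inequality gives
\[
(\xi(t)-\xi(0))^2\le2\sinh(t/2)\int_0^t\frac{\xi'(y)^2}{\cosh(y/2)}\,dy.
\]
Integrate against the density and use $\int_y^\infty\frac{2\sinh(t/2)}{4\cosh^2(t/2)}\,dt=1/\cosh(y/2)$. Together with the same argument for $t<0$, this gives $\E(\xi(t)-\xi(0))^2\le4\,\E\,\xi'(t)^2$. By tensorization of the variance, $\Var(\xi(\bt))\le4\,\E\|\nabla\xi(\bt)\|^2$ for any number of independent logistic coordinates.

Let $t_{(1)}<\cdots<t_{(k)}$ be the order statistics of $k$ independent logistic variables. For weights with $\sum_j\omega_j=1$, the weighted sum of the ordered observations is an equivariant estimator, and its error is $\sum_j\omega_j\zeta(t_{(j)})$. This is a Lipschitz function of $\bt$, and its gradient has squared norm $\sum_j\omega_j^2d(t_{(j)})^2$ almost everywhere. Choosing $\omega_j$ proportional to $1/\E\,d(t_{(j)})^2$ gives
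\[
\frac1{V_k}\ge\frac14\sum_{j=1}^k\frac1{\E\,d(t_{(j)})^2}.
\]

Fix $b\in(0,1)$. By concavity, $I(u)\ge I(b)u/b$ for $u\le b$, and $I(u)\ge I(b)(1-u)/(1-b)$ for $u\ge b$. In both cases $d\le\max\{u,b\}/I(b)$. Apply this with $b_j=j/(2k)$. The $j$th of $k$ ordered uniform variables has second moment
\[
\frac{j(j+1)}{(k+1)(k+2)}\le8b_j^2,
\]
so $\E\,d(t_{(j)})^2\le9b_j^2/I(b_j)^2$. Therefore $\sum_jI(b_j)^2/b_j^2\le36/V_k$.

Reflecting $\nu$ leaves $V_k$ unchanged and replaces $I(u)$ by $I(1-u)$. So the same bound holds with $I(1-b_j)$ in place of $I(b_j)$. Finally,
\[
\tau_k=\sum_j\frac{4\,(I(b_j)+I(1-b_j))^2}{b_j^2}
\le8\sum_j\frac{I(b_j)^2+I(1-b_j)^2}{b_j^2}\le\frac{576}{V_k},
\]
which is the claim. \qed

\end{document}
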